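# Simulation of all rare events with ReLU neural networks: The exact minimax exponent for radially analytic heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generator trained on $n$ observations is often asked about events of probability far below $1/n$. We determine how accurate it can be, in relative error and over all Borel events at once. The log-density of the log-data is assumed to be smooth, asymptotically homogeneous, and analytic in a sector along each ray. This nonparametric class contains both asymptotically dependent and asymptotically independent laws, including Gumbel, Student and Gaussian copulas with Burr margins. We construct a ReLU generator whose relative error on all events of probability at least $n^{-\kappa}$ is at most $n^{-\beta(\kappa)+o(1)}$, for every $\kappa\ge1$. The exponent $\beta(\kappa)>0$ is explicit, and for large $\kappa$ it does not depend on the dimension. When the constant defining the class is large enough, this exponent is minimax, and we identify the order of rarity at which all methods fail. The results are statistical: the cost of training is not addressed.

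**Keywords:** Extreme-value theory, generative models, tail dependence, minimax rates

## 1. Introduction

**Context.** A stress test concerns a joint event that has never been observed. Its probability may be $n^{-2}$, and its shape is often chosen after the model has been fitted. If $P$ is the law of the data and $Q$ that of the generator, the relevant error is therefore

$$\mathcal E_\varepsilon(P,Q)=\sup\left\{\left|\frac{Q(A)}{P(A)}-1\right| : A\text{ Borel},\ P(A)\ge\varepsilon\right\},\qquad \varepsilon\le 1/n. \tag{1}$$

Allouche, Girard and Gobet (2022) introduced EV-GAN for the simulation of such scenarios. They bound its approximation error on each margin, in a logarithmic scale and under a second-order condition, and leave joint convergence open. We study the question behind theirs: can a generator learned from data make (1) small, and how small?

**Background results.** Girard, Gobet and Pachebat (2024) bound the error with which a network fed with heavy-tailed noise approximates the stable tail dependence function. Lhaut, Rootzén and Segers (2025) and Gupta and Deo (2026) learn an angular law and combine it with a prescribed radial law. Engelke, Gnecco and Sabourin (2026) survey the area.

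In extreme-value statistics, estimators with vanishing relative error are known for failure sets that can be scaled back into the sample. See Drees and de Haan (2015) under asymptotic dependence and Draisma et al. (2004) under asymptotic independence. Both need the tail to approach its limit fast enough.

Limit sets and large deviations describe the two regimes together (Balkema and Nolde, 2010; Nolde and Wadsworth, 2022). In that framework, de Valk (2016), whose work is closest to ours, reaches probabilities $n^{-\kappa}$ with the guarantee $\log\hat P(A)/\log P(A)\to1$. His assumptions are weaker than ours, but this guarantee allows $\hat P(A)/P(A)$ to tend to zero or to infinity. We know of no nonparametric result that controls (1) across both regimes.

Our main tool is analytic continuation, whose stability is classically governed by harmonic measure (Ransford, 1995; Demanet and Townsend, 2019). Brown and Grabovsky (2024) obtain an arcsine exponent for completely monotone functions. Batenkov, Demanet and Mhaskar (2019) treat entire functions observed with rapidly growing noise. Harmonic measure also enters minimax rates for extrapolation beyond overlap (arXiv:2612.45279). The superposition of harmonic measures in Lemma 9 follows an idea of Buyarov and Rakhmanov (1999).

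**Our contributions.** EV-GAN produces extremes by acting on an exponent. We place the regularity assumption on an exponent as well: the log-density at $(x_1^r,\dots,x_d^r)$ is assumed to be analytic in $r$, in a sector of opening $\pi\nu$. It is also assumed to have $s$ derivatives in all variables and to be asymptotically linear in $r$. On this class, defined precisely in Paragraph 2.1, the minimax value of (1) at $\varepsilon=n^{-\kappa}$, $\kappa\ge1$, is $n^{-\beta(\kappa)+o(1)}$, where

$$\beta(\kappa)=\frac1\pi\int_0^{\pi a}\Big(1-\frac{\kappa\sin^\nu\theta}{c_\nu}\Big)_+d\theta,\qquad a=\frac{s}{2s+d-1},\qquad c_\nu=\frac2\pi\int_0^{\pi/2}\sin^\nu\theta\,d\theta. \tag{2}$$

In particular:

- Every polynomial level of rarity is reached at a polynomial rate, without knowing the type of tail dependence.
- For $\kappa\ge d^\nu$, the exponent is that of the one-dimensional problem.
- Uniform consistency stops when $\log(1/\varepsilon)$ is of order $(\log n)^{1+\nu}/(\log\log n)^\nu$.

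The lower bounds require the constant $M$ of the class to be large enough. The upper bounds are attained by minimizing the original GAN criterion over the class and converting the result into a ReLU network. This network is deep, unlike that of EV-GAN.

Section 2 states the main results, Section 3 constructs the generator, and Section 4 concludes. Proofs are given in the Appendix.

## 2. Main results

### 2.1 Radial regularity

Let $X$ take values in $(0,\infty)^d$ and let $Y=\log X$, componentwise. Since (1) is invariant under this change of variables, $P$ denotes from now on the law of $Y$. Its density is $p=e^{-V}$. Fix an integer $s\ge1$, $\nu\in(0,1]$ and $M\ge4$, and put

$$S=\{\zeta\in\mathbb C\setminus\{0\}:|\arg\zeta|<\pi\nu/2\},\qquad \Omega=M+S,\qquad\eta=1-1/M.$$

Derivatives in $y$ are understood in the weak sense, and $V$ is continuous.

**(H₁)** $|\partial^\alpha V(y)|\le M(1+|y|)^M$ on $\mathbb R^d$ for $|\alpha|\le s$.

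**(H₂)** For $1/2<|y|<2$, the function $r\in(M,\infty)\mapsto V(ry)$ has a holomorphic extension $V(\cdot,y)$ to $\Omega$. Moreover, $|\partial_y^\alpha V(\zeta,y)|\le M|\zeta|^M$ for $|\alpha|\le s$.

**(H₃)** There is a function $g$, positively homogeneous of degree one, with $|y|/M\le g(y)\le M|y|$, such that $|V(\zeta,y)-\zeta g(y)|\le M|\zeta|^\eta$ for the same $(\zeta,y)$.

Let $\mathcal P=\mathcal P(s,\nu,M)$ be the set of such laws. The assumptions imply

$$|V(y)-g(y)|\le C(1+|y|)^\eta,\qquad y\in\mathbb R^d. \tag{3}$$

The unknown function $g$ is the gauge function of the limit set. It determines the marginal tail-indices, which may differ from one another. The remainder in (3) may be unbounded, so no negative second-order parameter is required. Analyticity is imposed only in the tail and in one variable.

**Proposition 1** *For each of the following laws of $X$, there is $\nu>0$ such that, for every $s$, (H₁)–(H₃) hold with some $M$.*

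*(i) Any density that is a finite product of real powers of finite sums $\sum_ic_ix_1^{a_{i1}}\cdots x_d^{a_{id}}$, with $c_i>0$ and real $a_{im}$. Examples are the multivariate Burr and inverted Dirichlet densities.*

*(ii) Arbitrary Burr margins joined by a Gumbel copula, or by a Gaussian or Student copula with nonsingular correlation matrix.*

The Gumbel–Burr model is the one used in the simulations of Allouche, Girard and Gobet (2022).

Smoothness cannot replace (H₂). Let $\kappa>1$, take a smooth density proportional to $e^{-|y|}$ for $|y|\ge1$, multiply it by $1+b(|y|/\log n)$ for a smooth bump $b\ge0$ supported in $(1,\kappa)$, and normalize. Both laws satisfy (H₁) and (3) uniformly in $n$, and their total variation distance is $o(1/n)$. Yet they differ by a constant factor on an event of probability larger than $n^{-\kappa}$.

### 2.2 Extrapolation error

Let $\mathcal B$ consist of the intersections of at most $2d$ half-spaces, together with their complements. Define the metric

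$$\Delta(P,Q)=\sup_{B\in\mathcal B}\big|\sqrt{P(B)}-\sqrt{Q(B)}\big|.$$

On its own, a bound $\Delta\le e^{-L/2}$ gives no relative accuracy on events much rarer than $e^{-L}$. Within $\mathcal P$, it does.

**Proposition 2** *For every $\kappa_0\ge1$ there are $C$ and $L_0$ with the following property. If $L\ge L_0$, $P,Q\in\mathcal P$ and $\Delta(P,Q)\le e^{-L/2}$, then*

$$\mathcal E_{e^{-\kappa L}}(P,Q)\le\exp\big(-L\beta(\kappa)+CL^\eta\big),\qquad 1\le\kappa\le\kappa_0.$$

From $n$ independent observations, Section 3 builds a ReLU network $\hat G_n$ of size polynomial in $n$. The simulated vector is $\exp\hat G_n(Z)$, with $Z$ uniform on $[0,1]^d$. Let $\hat P_n$ be the law of $\hat G_n(Z)$. It does not depend on $\kappa$.

**Theorem 3** *Let $\kappa\ge1$. There is $C$ such that the following holds for all large $n$.*

*(i) For every $P\in\mathcal P$, with probability at least $1-n^{-2}$,*

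$$\mathcal E_{n^{-\kappa}}(P,\hat P_n)\le n^{-\beta(\kappa)}e^{C(\log n)^\eta}.$$

*(ii) Assume $M\ge M_0(d,s,\nu)$. For every estimator $\tilde P_n$ of the law, there is $P\in\mathcal P$ such that, with probability at least $1/3$,*

$$\mathcal E_{n^{-\kappa}}(P,\tilde P_n)\ge n^{-\beta(\kappa)}e^{-C\sqrt{\log n}}.$$

**Corollary 4**

*(i) If $\kappa\ge c_\nu/\sin^\nu(\pi a)$, and in particular if $\kappa\ge d^\nu$, then $\beta(\kappa)$ depends on neither $d$ nor $s$.*

*(ii) On the event of Theorem 3(i), the total variation distance between $\hat P_n(\cdot\mid A)$ and $P(\cdot\mid A)$ is at most $n^{-\beta(\kappa)+o(1)}$, simultaneously for all $A$ with $P(A)\ge2n^{-\kappa}$.*

Thus the scenarios generated inside a stress event also have nearly the right law. For $\nu=1$, the exponent in Corollary 4(i) is

$$\beta(\kappa)=\frac1\pi\arcsin\frac2{\pi\kappa}-\frac12\Big(\kappa-\sqrt{\kappa^2-4/\pi^2}\Big).$$

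This formula gives about $0.105$ at $\kappa=1$ and $0.051$ at $\kappa=2$. These exponents are small, and by Theorem 3(ii) no architecture or training method improves them on $\mathcal P$.

The next result locates the end of extrapolation. Put $H_n=(\log n)^{1+\nu}/(\log\log n)^\nu$.

**Theorem 5** *There are $0<c<C$ such that the following holds for all large $n$.*

*(i) For every $P\in\mathcal P$, with probability at least $1-n^{-2}$, $\mathcal E_{\exp(-cH_n)}(P,\hat P_n)\le C/\log n$.*

*(ii) Assume $M\ge M_0(d,s,\nu)$. For every estimator $\tilde P_n$, there is $P\in\mathcal P$ such that $\mathcal E_{\exp(-CH_n)}(P,\tilde P_n)\ge1/2$ with probability at least $1/3$.*

## 3. Implementation

### 3.1 Adversarial training

Let $P_n$ be the empirical law of the log-data. The discriminators are the functions $D=u\mathbf 1_B+u'\mathbf 1_{B^c}$ with $B\in\mathcal B$ and $u,u'\in(0,1)$. The criterion is that of Goodfellow et al. (2014):

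$$J_n(Q)=\log4+\sup_D\big[\mathbb E_{P_n}\log D+\mathbb E_Q\log(1-D)\big].$$

Choose $\hat Q_n\in\mathcal P$ with $J_n(\hat Q_n)\le\inf_{\mathcal P}J_n+1/n$. No threshold is selected, and no tail-index is estimated separately. Here and in Paragraph 3.3, choices are made in fixed countable dense subsets, so that they are measurable (see Lemma 11).

### 3.2 The ReLU generator

**Proposition 6** *For large $n$ and every $Q\in\mathcal P$, there is a ReLU network $G:[0,1]^d\to\mathbb R^d$ with at most $n^{C(d)}$ units such that the law $Q^G$ of $G(Z)$ satisfies*

$$\mathcal E_\varepsilon(P,Q^G)\le2\,\mathcal E_\varepsilon(P,Q)+2/n$$

*for all laws $P$ and all $\varepsilon\ge e^{-(\log n)^2}$. The construction uses only $Q$ and $n$.*

We define $\hat G_n$ as the network associated with $\hat Q_n$.

### 3.3 Unknown regularity

List the classes with integer $s,M$ and rational $\nu$ as $\mathcal P_1,\mathcal P_2,\dots$ Start from $\mathcal F_0=\{Q:\Delta(P_n,Q)<n^{-1/2}\log n\}$. For $k=1,\dots,n$, let $\mathcal F_k=\mathcal F_{k-1}\cap\mathcal P_k$ if this set is nonempty, and let $\mathcal F_k=\mathcal F_{k-1}$ otherwise. Pick a law in $\mathcal F_n$, or a fixed law of $\mathcal P_1$ if every intersection was empty. Convert it into a network as in Proposition 6, and call $P_n^\star$ the generated law.

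**Theorem 7** *If $P\in\mathcal P(s,\nu,M)$ for some unknown $s,\nu,M$, then almost surely, for every $\kappa\ge1$, $\mathcal E_{n^{-\kappa}}(P,P^\star_n)\le n^{-\beta(\kappa)+o(1)}$.*

Unlike Theorem 3(i), this statement is not uniform in $P$. For the laws of Proposition 1, letting $s\to\infty$ gives the exponent (2) with $a=1/2$.

## 4. Conclusion

Under (H₁)–(H₃), one learned generator reproduces all events of polynomially small probability with vanishing relative error, under asymptotic dependence as well as asymptotic independence. Its exponent and the order of its range are optimal for large $M$.

Our constants depend on $d$, and the opening $\nu$ supplied by Proposition 1 may be small and may depend on $d$ too. We have not shown that gradient training finds a near-minimizer of $J_n$, and we report no experiments. An efficient way to impose (H₂) during training remains to be found.

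## Appendix A. Usual models

**Proof of Proposition 1.** Let $\nu$ be small, $\zeta\in S$, $|\zeta|\ge2$ and $1/2<|y|<2$. All $O(\cdot)$ terms are uniform in $\nu,\zeta,y$. In each case $V$ is smooth on $\mathbb R^d$, so (H₁) follows from (H₂) at real $\zeta$, after enlarging $M$.

*Sums of exponentials.* Suppose that complex numbers $A_1,\dots,A_k$ satisfy

$$|\mathrm{Im}(A_i-A_j)|\le O(\nu)\,\big(1+|\mathrm{Re}(A_i-A_j)|\big). \tag{4}$$

Let $j$ maximize $\mathrm{Re}\,A_j$. Since $(1+x)e^{-x}\le1$, the sum $\sum_ie^{A_i-A_j}$ lies within $O(\nu)$ of $[1,k]$. Hence $\mathrm{lse}(A)=A_j+\log\sum_ie^{A_i-A_j}$ does not depend on how ties are broken, and it is holomorphic with bounded derivatives of each order. It equals $A_j+O(1)$, and its imaginary part is $\mathrm{Im}\,A_j+O(\nu)$. If $A_i=\zeta b_i+O(R)$ with $b_i$ real and $R\ge1$, then $\mathrm{lse}(A)=\zeta\max_ib_i+O(R)$.

*(i)* Up to an affine term, $V(\zeta,y)$ is a linear combination of functions $\mathrm{lse}(A)$ with $A_i=\zeta\langle a_i,y\rangle+\log c_i$. These satisfy (4). So (H₂) holds, and $V(\zeta,y)=\zeta g(y)+O(1)$ with $g$ Lipschitz and homogeneous. If $g(w)\le0$ for a unit vector $w$, the density would be bounded below on a tube around the ray through $w$, which is impossible. This gives (H₃).

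*(ii)* Let $F_m$ be the distribution function of $Y_m$. It has the form $1-F_m(z)=(1+e^{\alpha_m^-z})^{-\alpha_m^+/\alpha_m^-}$. Put

$$k_m=\alpha_m^+\max(y_m,0),\qquad l_m=\alpha_m^-\max(-y_m,0).$$

By (i), the $m$th marginal density contributes $\zeta(k_m+l_m)+O(1)$ to $V$. It remains to treat the copula density.

We work on $\mathcal U=\{|\mathrm{Im}\,z|<\nu_0(1+|\mathrm{Re}\,z|)\}$, with $\nu_0$ small and $\nu\ll\nu_0$. There, $1-F_m(z)\sim e^{-\alpha_m^+z}$ at the right end and $F_m(z)\sim\text{const}\cdot e^{\alpha_m^-z}$ at the left end. The functions of one variable used below are real-analytic, so their continuation to $\mathcal U$ needs checking only at the two ends. Their derivatives at $z=\zeta y_m$ are bounded by Cauchy's inequality. The same inequality shows that a function $f$, bounded and holomorphic on $\mathcal U\cap\{\pm\mathrm{Re}\,z>-1/2\}$, satisfies

$$f(z)=f(\mathrm{Re}\,z)+O(\nu),\qquad z\in\pm S. \tag{5}$$

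*Gaussian copula.* Let $\xi_m$ be the standard normal quantile of $F_m$. In the variable $u=\xi^2/2$, minus the logarithm of the normal survival function is $u+O(\log|u|)$, for large $u$ with $|\arg u|\le\pi/4$. Rouché's theorem on the disc $|u-\alpha_m^+z|\le|\alpha_m^+z|/2$ continues $\xi_m$ to the right end of $\mathcal U$, with $u=\alpha_m^+z+O(\log|z|)$. The left end is similar. Thus

$$\xi_m(\zeta y_m)=\mathrm{sign}(y_m)\sqrt{2\zeta(k_m+l_m)}+O(1).$$

The log-density of the copula is a quadratic form in $\xi$ plus a constant. So (H₂) holds and $V=\zeta g(y)+O(|\zeta|^{1/2})$.

*Student copula.* Let $\tau$ be the number of degrees of freedom, $\Sigma$ the correlation matrix, and $\xi_m$ the Student quantile of $F_m$. The quantile at a small tail probability $u$ is $u^{-1/\tau}$ times a nonvanishing analytic function of $u^{2/\tau}$. Hence $e^{\mp\alpha_m^\pm z/\tau}\xi_m(z)$ is bounded and holomorphic on the corresponding half of $\mathcal U$, with a nonzero limit.

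Put $k=\max_m(k_m+l_m)/\tau$ and consider $e^{-2\zeta k}(1+\xi^\top\Sigma^{-1}\xi/\tau)$. For real $\zeta$, it lies between two positive constants. Replacing $\zeta$ by $\mathrm{Re}\,\zeta$ changes it by $O(\nu)$, because of (5) and of the bound $e^{-\zeta x}-e^{-x\mathrm{Re}\,\zeta}=O(\nu)$ for $x\ge0$. Therefore $\log(1+\xi^\top\Sigma^{-1}\xi/\tau)=2\zeta k+O(1)$ is holomorphic, with polynomially bounded derivatives in $y$. The terms $\log(1+\xi_m^2/\tau)$ are the case $d=1$. So (H₂) holds and $V=\zeta g(y)+O(1)$.

*Gumbel copula.* Let $\mu\ge1$ be its parameter, $B_m=\log(-\log F_m)$ and $N=\mu^{-1}\mathrm{lse}(\mu B)$. By induction,

$$(-\partial_x)^de^{-x^{1/\mu}}=e^{-x^{1/\mu}}x^{-d}\sum_{i=1}^dc_ix^{i/\mu},\qquad c_i\ge0,\quad c_d>0.$$

Up to a constant, minus the log-density of the copula is thus

$$e^N+d\mu N-\mathrm{lse}\big((\log c_i+iN)_{c_i>0}\big)-\sum_m\big((\mu-1)B_m+e^{B_m}\big). \tag{6}$$

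Apply (5) to $B_m(z)+\alpha_m^+z$ on the right and to $B_m(z)-\log(1-z)$ on the left. At $z=\zeta y_m$, this gives

$$\mathrm{Re}\,B_m=-k_m\mathrm{Re}\,\zeta+\log(1+|\zeta|l_m)+O(1),\qquad\mathrm{Im}\,B_m=-k_m\mathrm{Im}\,\zeta+O(\nu).$$

If $k_i>k_j$, then $l_i=0$ and $\mathrm{Re}(B_j-B_i)\ge(k_i-k_j)\mathrm{Re}\,\zeta-O(1)$. So (4) holds for $\mu B$, and $N=-\zeta\min_mk_m+O(\log|\zeta|)$. The same formulas give $|\mathrm{Im}\,N|\le O(\nu)(1+|\mathrm{Re}\,N|)$, which is (4) for the sum over $i$ in (6).

Moreover, $e^{B_m}=\zeta l_m+O(1)$ and $e^{\mu B_m}=(\zeta l_m)^\mu+O(1+|\zeta l_m|^{\mu-1})$. It follows that $e^N=\zeta\|l\|_\mu+O(1)$. This is immediate when $|\zeta|\|l\|_\mu$ is bounded. When it is large, $\mathrm{Im}\,N=O(\nu)$ and one takes the principal $\mu$th root. Hence (H₂) holds and $V=\zeta g(y)+O(\log|\zeta|)$.

In all three cases, $g$ is continuous and homogeneous. By (H₁), a ball of radius $r^{-C}$ around $ry$ has probability $e^{-rg(y)+o(r)}$. The margins of $Y$ have exponential tails, so $g(y)\ge c|y|$. This completes (H₃). ∎

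## Appendix B. Auxiliary results

From now on, $c$ and $C$ denote positive constants depending only on $d,s,\nu,M$ and on an upper bound for $\kappa$. Let $\Theta$ be uniform on $(0,\pi/2)$, and put

$$W=\frac{\sin^\nu\Theta}{c_\nu},\qquad U(\ell,t)=\mathbb E(\ell-tW)_+.$$

Then $\mathbb EW=1$, $c_\nu<1$, and $\beta(\kappa)=\frac12\mathbb E[(1-\kappa W)_+;\Theta\le\pi a]$. On $[0,\infty)$, the function $\beta$ is therefore positive, nonincreasing, $\frac12$-Lipschitz and at most $a$.

**Lemma 8** *One has $\beta(1)\le s/(2s+d)$, and $U(\ell,t)\ge c\,\ell(\ell/t)^{1/\nu}$ for $t\ge\ell>0$. For $L,t>0$,*

$$L\beta(t/L)=\min_{0<\ell\le L}\big\{a(L-\ell)+\tfrac12U(\ell,t)\big\}. \tag{7}$$

**Proof** Since $W\ge2\Theta/\pi$, we have $\beta(1)\le a-a^2\le a/(1+a/s)=s/(2s+d)$. The second bound follows from $U(\ell,t)\ge\frac\ell2\mathbb P(tW\le\ell/2)$ and $\sin\Theta\le\Theta$.

For (7), let $I=\{\Theta\le\pi a,\ tW\le L\}$. Then $\mathbb P(I)\le2a$, so

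$$a(L-\ell)+\tfrac12U(\ell,t)\ge\tfrac12\mathbb E[L-\ell;I]+\tfrac12\mathbb E[\ell-tW;I]=L\beta(t/L).$$

Take $\ell=\min(L,\,t\sin^\nu(\pi a)/c_\nu)$. Then $I=\{tW\le\ell\}$, and either $\ell=L$ or $\mathbb P(I)=2a$. So equality holds. ∎

The next lemma solves the extrapolation problem along one ray.

**Lemma 9** *For $\ell>0$, call $\varphi$ admissible if it is holomorphic on $S$, $|\varphi|\le1$, and $|\varphi(t)|\le e^{-(\ell-t)/2}$ for $0<t\le\ell$.*

*(i) Every admissible $\varphi$ satisfies $|\varphi(t)|\le e^{-U(\ell,t)/2}$ for all $t>0$.*

*(ii) If $\ell\ge1$, there is an admissible $\varphi$, real on $(0,\infty)$, such that $\varphi(t)\ge e^{-U(\ell,t)/2-2\sqrt\ell}$ for all $t\ge c_\nu\ell$.*

**Proof** For $x>0$ and $\zeta\in S$, the point $(c_\nu x/\zeta)^{1/\nu}$ lies in the right half-plane. Put

$$A_x(\zeta)=\arccos\big((c_\nu x/\zeta)^{1/\nu}\big),\qquad\omega_x=1-\tfrac2\pi\mathrm{Re}\,A_x.$$

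The function $A_x$ is holomorphic off the slit $(0,c_\nu x]$. Its limits on the two sides of the slit are purely imaginary and opposite. Hence $\omega_x$ is continuous on $S$ and harmonic off the slit. It takes values in $[0,1]$ and tends to zero at $\partial S\setminus\{0\}$. For real $t>0$,

$$\omega_x(t)=\tfrac2\pi\arcsin\min\big\{1,(c_\nu x/t)^{1/\nu}\big\}=\mathbb P(tW\le x).$$

Thus $u=\int_0^\ell\omega_x\,dx$ satisfies $u(t)=U(\ell,t)\ge(\ell-t)_+$. Equality holds for $t\le c_\nu\ell$, because then $tW\le\ell$.

*(i)* On $S\setminus(0,c_\nu\ell]$, the function $\log|\varphi|+u/2$ is subharmonic and bounded above. Its upper limit is nonpositive at every boundary point, except possibly $0$ and $\infty$. By the extended maximum principle (Ransford, 1995, Theorem 3.6.9), it is nonpositive. On the slit, the conclusion is the hypothesis.

*(ii)* Let $k=\lceil\sqrt\ell\rceil$, $x_j=j\ell/k$, and

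$$\varphi=\prod_{j=1}^k e^{-\ell/(2k)}\cosh\Big(\frac{\ell}{\pi k}A_{x_j}\Big).$$

Since $\cosh$ is even, each factor is continuous across its slit, hence holomorphic on $S$. It is also real on $(0,\infty)$. The $j$th factor has modulus at most $\exp(-\ell\omega_{x_j}/(2k))$, and it is at least half of this value at real $t\ge c_\nu\ell$. As $\omega_x(t)$ is nondecreasing in $x$,

$$u(t)\le\frac\ell k\sum_j\omega_{x_j}(t)\le u(t)+\frac\ell k.$$

The left inequality gives admissibility. The right one gives the lower bound, since $k\log2+\ell/(2k)\le2\sqrt\ell$. ∎

**Lemma 10** *Let $\Phi$ be holomorphic on $|z|<\rho$, with $|\Phi|\le1$ on this disc and $|\Phi|\le\delta$ on $(-\rho,\rho)$. Then $|\Phi'(0)|\le C\rho^{-1}\delta\,(1+\log_+(1/\delta))$.*

**Proof** For $\delta\ge e^{-2}$, this is Cauchy's inequality. Otherwise, in either half-disc, the arc has harmonic measure at most $C|z|/\rho$ at $z$. The two-constants theorem gives $|\Phi(z)|\le\delta^{1-C|z|/\rho}$. Apply Cauchy's inequality on the circle $|z|=\rho/\log(1/\delta)$. ∎

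**Lemma 11** *The class $\mathcal P$ is compact for total variation, and hence for $\Delta$.*

**Proof** By (H₁), (H₂), Cauchy's inequality and the Arzelà–Ascoli theorem, every sequence has a subsequence along which $V$ and its extension converge locally uniformly. The gauge functions then converge too, since $|g(y)-V(r,y)/r|\le Mr^{\eta-1}$. All the bounds pass to the limit. By (3), the densities are dominated by $Ce^{-|y|/(2M)}$, so they converge in $L^1$. Finally, $\Delta^2$ is at most the total variation distance. ∎

**Lemma 12** *Let $P,Q\in\mathcal P$ satisfy $\Delta(P,Q)\le e^{-L/2}$, with $L$ large. Then $|V_P-V_Q|\le e^{-L/(10d)}$ on $\{|y|\le L/(4M)\}$. Moreover, $|g_P(y)-g_Q(y)|\le CL^{\eta-1}|y|$ for all $y$.*

**Proof** Let $|y|\le L/(4M)$, so that $V_P(y)\le L/2$ by (3). Let $B$ be the cube of side $h=e^{-L/(4d)}$ centred at $y$. Both $V_P$ and $V_Q$ vary by at most $CL^Mh$ on $B$. Hence $P(B)\ge e^{-3L/4}/2$, and so $Q(B)/P(B)=1+O(e^{-L/8})$. This proves the first claim. The second follows from (3) at $|y|=L/(4M)$ and homogeneity. ∎

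## Appendix C. Proof of main results

**Proof of Proposition 2.** Write $A\lesssim B$ for $A\le e^{CL^\eta}B$. Let $p,q$ be the two densities and let $g=g_P$. We split $p-q$ into angular scales and extrapolate each scale separately.

Fix a step function on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,s-1$. It exists because no nonzero polynomial has zero integral over every interval. Let $K$ be its tensor power in the relevant dimension. Let $K_h$ be the rescaling of $K$ to $\{|v|_\infty\le h\}$, with integral one.

*Step 1: the bulk.* The densities are bounded. For a box $B$ with sides at most $2h$, we thus have $|P(B)-Q(B)|\le Ce^{-L/2}h^{d/2}$. It follows that $|K_h*(p-q)|\le Ce^{-L/2}h^{-d/2}$. On $\{|y|\le M+1\}$, Taylor's formula bounds the smoothing error by $Ch^s$. With $h=e^{-L/(2s+d)}$, Lemma 8 gives

$$|p-q|(y)\le Ce^{-L\beta(1)}p(y),\qquad|y|\le M+1. \tag{8}$$

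*Step 2: angular scales.* Fix a unit vector $w$, put $\lambda=g(w)\in[1/M,M]$, and identify $w^\perp$ with $\mathbb R^{d-1}$. Let $h_j=2^{-j}L^{-M-2}$ for $j\ge0$. For $v\in w^\perp$ with $|v|_\infty\le h_0$, (H₁) gives $|V_P(L(w+v))-V_P(Lw)|\le C$. By (3) and Lemma 12,

$$|g_P(w+v)-\lambda|+|g_Q(w+v)-\lambda|\le CL^{\eta-1}. \tag{9}$$

For $\zeta\in\Omega$, define

$$D(\zeta,v)=\zeta^{d-1}\big(e^{-V_P(\zeta,w+v)}-e^{-V_Q(\zeta,w+v)}\big),\qquad m(\zeta)=\exp\big(\lambda\zeta-C_1L^{\eta-1}\zeta-C_1\zeta^\eta\big).$$

By (H₂), (H₃) and (9), for $|\alpha|\le s$,

$$|\partial_v^\alpha D|\le C|\zeta|^C\exp\big(-(\lambda-CL^{\eta-1})\mathrm{Re}\,\zeta+M|\zeta|^\eta\big).$$

Since $\mathrm{Re}\,\zeta^\eta\ge\cos(\pi\eta/2)|\zeta|^\eta$, a large constant $C_1$ ensures that $|m\,\partial_v^\alpha D|\le C$ on $\Omega$. Set

$$F_0(\zeta)=\int K_{h_0}(v)D(\zeta,v)\,dv,\qquad F_j(\zeta)=\int(K_{h_j}-K_{h_{j-1}})(v)D(\zeta,v)\,dv\quad(j\ge1).$$

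When $d=1$, this means $F_0=D$ and $F_j=0$. These functions are holomorphic, and $\sum_jF_j=D(\cdot,0)$. Taylor's formula for $j\ge1$, and the bound $h_0^{-s}\lesssim1$ for $j=0$, give

$$|mF_j|\lesssim h_j^s\quad\text{on }\Omega. \tag{10}$$

*Step 3: the information in $\Delta$.* For real $r$, $D(r,v)\,dr\,dv$ is the measure $P-Q$ in the coordinates $y=r(w+v)$. A box in these coordinates is an intersection of $2d$ half-spaces, so it belongs to $\mathcal B$.

Let $M+1\le r\le M+1+L/\lambda$. Consider $\Phi(\zeta)=\int_r^\zeta F_j$ on the disc $|\zeta-r|<\sin(\pi\nu/2)$, which lies in $\Omega$. By (H₃), $|\Phi|\le C$ there.

For real $\zeta$, $\Phi(\zeta)$ is a combination of boundedly many terms $P(B)-Q(B)$, with coefficients $O(h_j^{1-d})$. By (3) and (9), each of these boxes satisfies $P(B)+Q(B)\lesssim e^{-\lambda r}h_j^{d-1}$. Since $|P(B)-Q(B)|\le\Delta(P,Q)\,(\sqrt{P(B)}+\sqrt{Q(B)})$, we obtain

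$$|\Phi|\lesssim e^{-(L+\lambda r)/2}h_j^{-(d-1)/2}$$

on the real diameter. By Lemma 10, whose logarithmic factor is $O(L)$ here, $|F_j(r)|$ satisfies the same bound.

Define $L_j$ by $e^{L_j}=e^Lh_j^{2s+d-1}$, so that $h_j^s=e^{-a(L-L_j)}$. Using $m(r)\le e^{\lambda r}$, we get

$$|mF_j|(r)\lesssim h_j^s\,e^{-(L_j-\lambda r)/2}. \tag{11}$$

*Step 4: extrapolation.* Suppose that $L_j>0$. By (10) and (11), the function

$$\zeta\mapsto e^{-CL^\eta}h_j^{-s}\,(mF_j)(M+1+\zeta/\lambda)$$

is admissible with $\ell=L_j$. Lemma 9(i), the monotonicity of $U$ and (7) give, for all $r>M+1$,

$$|mF_j|(r)\lesssim\exp\big(-a(L-L_j)-\tfrac12U(L_j,\lambda r)\big)\le e^{-L\beta(\lambda r/L)}.$$

There are $O(L)$ such indices $j$. By (10), the other indices contribute $\lesssim e^{-aL}$ in total, and $a\ge\beta$. Sum over $j$, divide by $m(r)$, and use $r^\eta\le L^\eta+L^{\eta-1}r$. Since $w$ was arbitrary,

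$$|p-q|(y)\lesssim\exp\big(-g(y)-L\beta(g(y)/L)+CL^{\eta-1}g(y)\big),\qquad|y|>M+1. \tag{12}$$

*Step 5: events.* On $\{g\le\kappa L\}$, (3), (8) and (12) give $|p-q|\lesssim e^{-L\beta(\kappa)}p$. On $\{g>\kappa L\}$, since $\beta$ is $\frac12$-Lipschitz, (12) gives, for large $L$,

$$|p-q|\lesssim e^{-\kappa L-L\beta(\kappa)}e^{-(g-\kappa L)/4}.$$

The volume of $\{g\le t\}$ is at most $Ct^d$, so the last factor has integral $O(L^d)$ over this region. For every Borel set $A$, we conclude that

$$|P(A)-Q(A)|\lesssim e^{-L\beta(\kappa)}\big(P(A)+e^{-\kappa L}\big).\qquad∎$$

**Proof of Proposition 6.** Let $R=(\log n)^3$ and let $q'$ be the density of $Q$ conditioned on $\mathcal C=[-R,R]^d$. By (3), $Q(\mathcal C^c)\le e^{-R/(2M)}$. Factor $q'=\prod_kq_k(y_k\mid y_1,\dots,y_{k-1})$. The function $\log q'$ is $CR^M$-Lipschitz. Integrating out coordinates preserves this property, so each $\log q_k$ is $CR^M$-Lipschitz as well.

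Let $T_k(y)=\int_{-R}^{y_k}q_k$ be the transformation of Rosenblatt (1952). Take a regular grid of $\mathcal C$ with mesh of order $n^{-2}$. Split each cell into the $d!$ simplices whose vertices form monotone lattice paths, and let $\tilde T$ be the piecewise affine interpolant of $T$.

On each simplex, $\partial_i\tilde T_k$ is the difference quotient of $T_k$ along the edge parallel to the $i$th axis. It vanishes for $i>k$, and for $i=k$ it equals $q_k\,(1+O(R^Mn^{-2}))$. Also, $\tilde T_k$ equals $0$ on the face $y_k=-R$ and $1$ on the face $y_k=R$. So $\tilde T$ is a triangular homeomorphism from $\mathcal C$ onto $[0,1]^d$.

Let $G=\tilde T^{-1}$. The density of $G(Z)$ is $\det\nabla\tilde T=q'\,(1+O(R^Mn^{-2}))$. Hence, for large $n$ and all $A$,

$$|Q^G(A)-Q(A)|\le Q(A)/n+e^{-R/(2M)}.$$

This implies the stated inequality.

Each coordinate of $G$ is continuous and piecewise affine on a convex set, with $N\le n^{3d}$ pieces. Such a function is a maximum of minima of its affine pieces (Ovchinnikov, 2002). One minimum suffices for each cell cut out by the hyperplanes on which two distinct pieces agree, and there are $O(N^{2d})$ cells. The maximum or minimum of two numbers takes a bounded number of ReLU units, so $O(N^{2d+1})$ units suffice. ∎

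**Proof of Theorem 3(i).** We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of finite VC dimension, such as $\mathcal B$, they give with probability at least $1-n^{-2}$

$$|P_n(B)-P(B)|\le C\sqrt{\max(P_n(B),P(B))\,\log n/n}\qquad\text{for all }B\in\mathcal B.$$

On this event,

$$\Delta(P_n,P)\le C\sqrt{\log n/n}. \tag{13}$$

Maximizing over the two values of the discriminator gives

$$J_n(Q)=\sup_{B\in\mathcal B}\big[j(P_n(B),Q(B))+j(P_n(B^c),Q(B^c))\big],\qquad j(x,y)=x\log\frac{2x}{x+y}+y\log\frac{2y}{x+y}.$$

Both $j(x,y)$ and $(\sqrt x-\sqrt y)^2$ are continuous and homogeneous of degree one. On the segment $x+y=1$, they vanish only at $x=y$, and exactly to second order. Their ratio is therefore bounded above and below. So $J_n(Q)$ is comparable to $\Delta(P_n,Q)^2$.

Since $J_n(\hat Q_n)\le J_n(P)+1/n$, (13) yields, for large $n$,

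$$\Delta(P,\hat Q_n)\le e^{-L/2},\qquad L=\log n-3\log\log n. \tag{14}$$

Apply Proposition 2 with $\kappa\log n/L$ in place of $\kappa$. As $\beta$ is Lipschitz, $L\beta(\kappa\log n/L)=\beta(\kappa)\log n+O(\log\log n)$. Proposition 6 concludes the proof. ∎

**Proof of Theorem 3(ii).** Let $L=\log n$, and let $\ell$ attain the minimum in (7) for $t=\kappa L$. It is a fixed positive multiple of $L$. Take $\varphi$ from Lemma 9(ii), and let $h=\frac14e^{-(L-\ell)/(2s+d-1)}$.

*Construction.* Let $p_0$ be a smooth positive radial density, proportional to $e^{-|y|}$ for $|y|\ge1$. Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Let $b:\mathbb R^d\to[0,1]$ be smooth, supported in $\{|v|<1\}$ and equal to $1$ on $\{|v|\le1/2\}$.

Choose $N\ge ch^{1-d}$ unit vectors $w_i$ that are $2h$-separated and have first coordinate at least $1/2$. On the unit sphere, the functions

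$$b_i(w)=b\big((w-w_i)/h\big)-b\big((-w-w_i)/h\big)$$

are odd and have disjoint supports. For $\sigma\in\{-1,1\}^N$, $r\ge0$ and $|w|=1$, set

$$p_\sigma(rw)=p_0(rw)\Big[1+L^{-d}h^s\chi(r)\varphi(r)\sum_i\sigma_ib_i(w)\Big].$$

By oddness, $p_\sigma$ is a probability density.

In the extension required by (H₂), $\varphi$ is evaluated at $\zeta|y|\in2+S$, where its derivatives are bounded by Cauchy's inequality. The bracket stays within $1/2$ of $1$, so it has a bounded holomorphic logarithm. The factor $h^s$ compensates up to $s$ derivatives of the $b_i$. None of these bounds depends on $n$, $\sigma$ or $M\ge4$. Hence $P_\sigma\in\mathcal P$ for $M\ge M_0$, with $g(y)=|y|$.

*Testing.* If $\sigma$ and $\sigma'$ differ in one coordinate, the chi-square divergence between $P_\sigma$ and $P_{\sigma'}$ is at most

$$CL^{-2d}h^{2s+d-1}\int_0^\infty e^{-(\ell-r)_+-r}r^{d-1}\,dr\le CL^{-d}e^{-L}=o(1/n).$$

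Let $d_H$ be the Hamming distance divided by $N$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator $\hat\sigma$ satisfies $\mathbb E_\sigma d_H(\hat\sigma,\sigma)\ge1/2-o(1)$ for some $\sigma$. For that $\sigma$ and large $n$, we have $d_H(\hat\sigma,\sigma)\ge1/8$ with probability at least $1/3$.

*Separation.* Let $A=\{t\le|y|\le t+1\}$ with $t=\kappa L-C_2$. Choose the constant $C_2$ so that $P_\sigma(A)=P_0(A)\ge2n^{-\kappa}$. Since $c_\nu<1\le\kappa$, we have $t\ge c_\nu\ell$ for large $n$. Lemma 9(ii) and (7) give

$$\delta:=L^{-d}h^s\min_{[t,t+1]}\varphi\ge n^{-\beta(\kappa)}e^{-C\sqrt L}.$$

By construction, $|P_\sigma-P_{\sigma'}|(A)\ge c\,\delta\,P_0(A)\,d_H(\sigma,\sigma')$, where $|\cdot|$ denotes the variation measure.

Put $E=\mathcal E_{n^{-\kappa}}(P_\sigma,\tilde P_n)$. For $B\subset A$, one of $B$ and $A\setminus B$ has $P_\sigma$-probability at least $n^{-\kappa}$. Hence $|\tilde P_n(B)-P_\sigma(B)|\le2E\,P_0(A)$, and so $|\tilde P_n-P_\sigma|(A)\le4E\,P_0(A)$.

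Let $\hat\sigma$ minimize $|\tilde P_n-P_{\hat\sigma}|(A)$. The triangle inequality gives $8E\ge c\,\delta\,d_H(\hat\sigma,\sigma)$, and the result follows. ∎

**Proof of Corollary 4.** *(i)* Under the stated condition, the integrand in (2) vanishes on $[\pi a,\pi/2]$. The upper limit may then be replaced by $\pi/2$. Moreover, $c_\nu<1$ and $\sin(\pi a)\ge2a\ge1/d$.

*(ii)* Let $E=\mathcal E_{n^{-\kappa}}(P,\hat P_n)$, which is less than $1$ for large $n$, and let $B\subset A$. Replacing $B$ by $A\setminus B$ if necessary, assume that $P(B)\ge n^{-\kappa}$. Then $|\hat P_n(B\mid A)-P(B\mid A)|\le2E/(1-E)$. ∎

**Proof of Theorem 5.** *(i)* Work on the event (14), with $Q=\hat Q_n$. For a unit vector $w$, consider

$$\varphi(\zeta)=\frac{(V_P-V_Q)(M+\zeta,w)}{2M(M+\zeta)^M}.$$

By (H₂) and Lemma 12, this function is admissible with $\ell=L/(10dM)$. Lemmas 8 and 9(i), together with Lemma 12 on $\{|y|\le M\}$, give for $R\ge L$

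$$\sup_{|y|\le R}|V_P-V_Q|\le CR^M\exp\big(-cL(L/R)^{1/\nu}\big).$$

Take $R=c_1H_n$. Then $L(L/R)^{1/\nu}\sim c_1^{-1/\nu}\log\log n$. For a small constant $c_1$, the right-hand side is therefore at most $1/\log n$. Both laws give mass at most $e^{-R/(2M)}$ to $\{|y|>R\}$. Hence $\mathcal E_\varepsilon(P,Q)\le C/\log n$ for $\varepsilon=e^{-R/(4M)}$. Proposition 6 concludes the proof.

*(ii)* Let $L=\log n$. With $p_0$ and $\chi$ as above, let $p_1$ be the density proportional to $p_0(y)e^{-\chi(|y|)\psi(|y|)}$, where

$$\psi(\zeta)=\zeta^{1/2}\exp\Big(-\frac{4L}{1+(\zeta/(2L))^{1/\nu}}\Big).$$

We have $\psi\ge0$ on $(0,\infty)$, and $\psi(r)\le\sqrt r\,n^{-2}$ for $r\le2L$. Also, $P_0(|Y|>2L)=o(1/n)$. So the normalizing constant tends to one, and the total variation distance between $P_0$ and $P_1$ is $o(1/n)$. Since $|\psi(\zeta)|\le|\zeta|^{1/2}$ on $S$, Cauchy's inequality shows that $P_0,P_1\in\mathcal P$ for $M\ge M_0$.

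Let $R=CH_n/2$ and $A=\{R\le|y|\le R+1\}$. Both laws give $A$ probability at least $e^{-R-O(\sqrt R)}\ge e^{-CH_n}$. On $A$,

$$\psi(|y|)\ge R^{1/2}L^{-4(4/C)^{1/\nu}},$$

which tends to infinity if $C$ is large. Thus $P_1(A)/P_0(A)\to0$, and no number is within relative error $1/2$ of both. The two sample laws are at total variation distance $o(1)$, so the two failure probabilities sum to at least $1-o(1)$. ∎

**Proof of Theorem 7.** Fix $k$ with $P\in\mathcal P_k$. By (13) and the Borel–Cantelli lemma, almost surely $P\in\mathcal F_0$ for all large $n$. Every member of $\mathcal F_0$ is then within $\Delta$-distance $2n^{-1/2}\log n$ of $P$.

By Lemma 11, $\mathcal F_0$ eventually misses each $\mathcal P_j$, $j\le k$, that does not contain $P$. By induction, $P\in\mathcal F_j$ for all $j\le k$. Hence $\mathcal F_n\subset\mathcal F_k\subset\mathcal P_k$. The selected law thus belongs to $\mathcal P_k$ and satisfies (14). Propositions 2 and 6 give the exponent of $\mathcal P_k$, for every $\kappa\ge1$.

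Finally, $\mathcal P(s,\nu,M)\subset\mathcal P(s,\nu',\lceil M\rceil)$ for every rational $\nu'\in(0,\nu]$, and (2) is continuous in $\nu$. ∎

## References

M. Allouche, S. Girard, and E. Gobet. EV-GAN: Simulation of extreme events with ReLU neural networks. *Journal of Machine Learning Research*, 23:1–39, 2022.

G. Balkema and N. Nolde. Asymptotic independence for unimodal densities. *Advances in Applied Probability*, 42, 2010.

D. Batenkov, L. Demanet, and H. N. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems*, 35, 2019.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

H. J. Brown and Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178, 2024.

V. S. Buyarov and E. A. Rakhmanov. Families of equilibrium measures in an external field on the real axis. *Sbornik: Mathematics*, 190, 1999.

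C. de Valk. Approximation and estimation of very small probabilities of multivariate extreme events. *Extremes*, 19, 2016.

L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Foundations of Computational Mathematics*, 19, 2019.

G. Draisma, H. Drees, A. Ferreira, and L. de Haan. Bivariate tail estimation: dependence in asymptotic independence. *Bernoulli*, 10, 2004.

H. Drees and L. de Haan. Estimating failure probabilities. *Bernoulli*, 21, 2015.

S. Engelke, N. Gnecco, and A. Sabourin. Extrapolation in statistical learning with extreme value theory. arXiv:2605.01909, 2026.

*Extrapolation beyond overlap: Minimax risk and model sensitivity.* Preprint, arXiv:2612.45279.

S. Girard, E. Gobet, and J. Pachebat. Deep generative modeling of multivariate dependent extremes. Preprint hal-04700084, 2024.

I. Goodfellow et al. Generative adversarial nets. *Advances in Neural Information Processing Systems*, 2014.

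M. Gupta and A. Deo. An extreme value perspective on learning stress laws. arXiv:2607.10700, 2026.

S. Lhaut, H. Rootzén, and J. Segers. Simulation of multivariate extremes: a Wasserstein–Aitchison GAN approach. arXiv:2504.21438, 2025.

N. Nolde and J. L. Wadsworth. Linking representations for multivariate extremes via a limit set. *Advances in Applied Probability*, 54, 2022.

S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie*, 43, 2002.

T. Ransford. *Potential Theory in the Complex Plane.* Cambridge University Press, 1995.

M. Rosenblatt. Remarks on a multivariate transformation. *Annals of Mathematical Statistics*, 23, 1952.

A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.
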